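# A DICHOTOMY FOR MULTIPERIOD DISTORTION RISK MEASURES IN MULTISTAGE STOCHASTIC LINEAR PROGRAMS WITH LOG-CONCAVE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic linear programs whose objective is a weighted average of quantiles of the partial costs, with arbitrary weights on the dates and on the levels in $(0,1)$. The noise enters the right-hand side and has a compactly supported log-concave density, and the feasible set of every stage is nonempty and bounded. We determine all weights for which the first-stage problem is always convex. There are three families: spectral weights at every date, spectral weights cut off at a quantile at a single date, and arbitrary weights at the second date alone. For a fixed horizon, uniform noise, and costs in $[0,1]$, these families can be optimized to any fixed accuracy in randomized polynomial time. For every other choice of weights, approximation within a constant is NP-hard. In particular, with three stages, the mean and the value-at-risk of the total cost are each tractable, and their sum is not. For the first two families we give a stochastic dual dynamic programming algorithm. With independent stages and exact expectations in the backward pass, it converges to the global optimal value up to any prescribed tolerance.

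**Key words.** stochastic programming, distortion risk measure, extended polyhedral risk measure, value-at-risk, log-concavity, hardness of approximation, decomposition algorithms

**AMS subject classifications.** 90C15, 90C60, 91B30

## 1. Introduction.

Consider the $T$-stage problem

$$
\begin{aligned}
&\inf\ \sum_{t=2}^T\int_{(0,1)} q_{z_t}(u)\,m_t(du),\qquad z_t=\sum_{\tau=1}^t d_\tau^\top x_\tau,\\
&x_1\in X_1,\qquad x_t\in X_t(x_{t-1},\xi_t):=\{x: C_tx+D_tx_{t-1}\le A_t(\xi_t)\},\quad t=2,\dots,T.
\end{aligned}\tag{1}
$$

The maps $A_t$ are affine, the decision $x_t$ depends on the observations $\xi_2,\dots,\xi_t$, and $q_{z_t}$ is the quantile function of the partial cost $z_t$. The measures $m_t$ give the weight of each date and level. Two questions arise. For which weights is (1) a convex problem in the decision to be taken now? For which weights can it be solved?

Guigues and Römisch [GR12] proposed to control partial costs because the resulting objective has a direct meaning, which nested risk measures often lack. When each $m_t$ has a nondecreasing step density, their extended polyhedral representation turns (1) into a risk-neutral program. The stochastic dual dynamic programming (SDDP) algorithm of Pereira and Pinto [PP91] then applies. Many criteria with an equally direct meaning are not covered, because they are not convex. Examples are the value-at-risk (VaR), the range value-at-risk of Cont, Deguest, and Scandolo [CDS10], mean–VaR models, and the probability weighting of Tversky and Kahneman [TK92].

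With finitely many scenarios, problems involving quantiles are NP-hard even in the static case (Benati and Rizzi [BR07], Luedtke, Ahmed, and Nemhauser [LAN10]). The classical way around this is log-concavity. If $T=2$ and the noise has a log-concave density, the theorem of Prékopa [Pre73] makes (1) convex for *all* weights. For $T\ge3$ the argument breaks down, since the cost of an adaptive policy need not be a convex function of the noise. The same obstacle appears for dynamic chance constraints; see Andrieu, Henrion, and Römisch [AHR10] and González Grandón, Henrion, and Pérez-Aros [GHP22].

We determine exactly how much of the two-stage result survives (Theorem 2.3). We assume a compactly supported log-concave density and nonempty bounded feasible sets. The first-stage problem is then always convex in three cases:

- the spectral case, which is that of [GR12] up to approximation;
- the two-stage case of Prékopa;
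- the case of a single date, at which the worst outcomes are discarded and a spectral risk measure, possibly mixed with the maximum, is applied to the rest.

The last case contains the VaR and the range value-at-risk. For uniform noise, normalized costs, and fixed horizon and accuracy, all three cases are solvable in randomized polynomial time.

The main part of the theorem is that this list is complete. For every other fixed choice of weights, approximating the optimal value within a constant is NP-hard, even with uniform noise at only two stages. No regularity of the weights is assumed. This differs from the #P-hardness of risk-neutral problems (Hanasusanto, Kuhn, and Wiesemann [HKW16]), which concerns exponentially small errors. The proof makes one part of the objective behave like an expectation. That part is used to enforce a prescribed discrete distribution on another part, where the objective is not convex.

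The closest earlier result on the positive side is due to Vinod and Oishi [VO21, Theorem 8]. They show that the maximal probability of keeping a linear system in a convex tube is log-concave in the initial state. For independent stages this essentially gives the convexity statement for the VaR, and our dynamic programming equations use the same induction. Our general convexity proof uses the triangular maps of Knothe [Kno57] and interpolation in the manner of McCann [McC97]. The compatibility of these maps with filtrations is familiar from Backhoff et al. [BBLZ17].

Section 2 defines the classes of weights and states the dichotomy. Section 3 treats the convex cases and section 4 all the others. Section 5 contains the algorithms. We use the following notation:

- $\xi_{[t]}=(\xi_2,\dots,\xi_t)$, $\xi=\xi_{[T]}$, $z=(z_1,\dots,z_T)$, and $s^+=\max(s,0)$.
- For a bounded random cost $Z$, $F_Z(s)=\mathbb P(Z\le s)$ and $q_Z(u)=\min\{s:F_Z(s)\ge u\}$ for $0<u\le1$.
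- For a finite measure $m$ on $(0,1]$, $\rho_m(Z)=\int q_Z\,dm$ and $H_m(u)=m(\{u':u'\le u\})$ for $u\in\mathbb R$.
- $\delta_u$ is the unit mass at $u$.
- A *rational polyhedral function* is a maximum of finitely many affine functions with rational coefficients.

## 2. Multiperiod distortion risk measures.

Fix $T\ge2$ and nonnegative Borel measures $m_2,\dots,m_T$ on $(0,1)$ of total mass one. They are not part of the input of any algorithm below. We call (1) a *log-concave program* if the following assumptions hold.

**(A1)** Each $\xi_t$ has dimension at least one, and $\xi$ has a log-concave density $f$ on $\mathbb R^n$ with compact support $\Xi$.

**(A2)** $X_1$ is a nonempty polytope. For every $\xi\in\Xi$ and all $x_1,\dots,x_{t-1}$ feasible along $\xi$, the set $X_t(x_{t-1},\xi_t)$ is nonempty and bounded.

The stages may be dependent. A *uniform program* is a log-concave program with rational data in which $\xi$ is uniform on $[0,1]^n$ and all partial costs of feasible trajectories lie in $[0,1]$.

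A *policy* consists of a point $x_1$ and Borel maps $x_t(\xi_{[t]})$ satisfying the constraints for every $\xi\in\Xi$. The *first-stage function* $v(x_1)$ is the infimum of the objective over the policies that start with $x_1\in X_1$.

Since $q_Z(u)>s$ if and only if $u>F_Z(s)$, every bounded $Z\ge0$ satisfies

$$
\rho_m(Z)=H_m(1)-\int_0^1H_m(F_Z(s))\,ds+\int (q_Z-1)^+\,dm. \tag{2}
$$

**Definition 2.1.** *A finite measure $m$ on $(0,1)$ is* spectral *if $H_m$ is convex on $(0,1)$, that is, if $m$ has a nondecreasing density. It is* trimmed spectral *if, for some $p\in(0,1]$, the function $H_m$ is convex on $(0,p)$ and $m((p,1))=0$. An atom at $p<1$ is allowed.*

The functional $\rho_m$ is convex if and only if $m$ is spectral (Acerbi [Ace02]).

*Example 2.2.* The measure $\delta_p$ gives $\mathrm{VaR}_p$, and the uniform distribution on $(p',p)$ gives the range value-at-risk. Both are trimmed spectral. For $p'=0$ we obtain the *trimmed mean*, which by the formula of Rockafellar and Uryasev [RU02] satisfies

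$$
\mathrm{TM}_p(Z):=\frac1p\int_0^pq_Z(u)\,du=\max_{b\in\mathbb R}\Big\{b-\frac1p\,\mathbb E(b-Z)^+\Big\}. \tag{3}
$$

The maximum is attained at $b=q_Z(p)$. A proper mixture of the mean and a VaR is not trimmed spectral. Neither is a proper mixture of two different VaRs, nor any nonspectral measure with full support.

**Theorem 2.3** (dichotomy). *Consider the conditions*

- (C1) *every $m_t$ is spectral;*
- (C2) *only one $m_t$ is nonzero, and it is trimmed spectral;*
- (C3) *$m_t=0$ for all $t\ge3$.*

(i) *If one of them holds, then $v$ is convex for every log-concave program. Moreover, for every $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given a uniform program, returns with probability at least $2/3$ a number within $\varepsilon$ of $\inf v$ and a point $x_1\in X_1$ with $v(x_1)\le\inf v+\varepsilon$.*

(ii) *If none of them holds, then $v$ fails to be quasiconvex for some uniform program. Moreover, there is $\varepsilon>0$ for which each of the two tasks in* (i) *is NP-hard, even for uniform programs whose constraints involve no noise other than $\xi_2$ and $\xi_3$.*

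The algorithms and reductions use only finitely many rational constants that depend on the $m_t$. No computability assumption on these measures is therefore needed.

For the mean–risk model of [GR12, (38)] with distortion components, the theorem shows that convexity of the components cannot be relaxed at all.

**Corollary 2.4.** *Let $T\ge3$, and let the objective be*

$$\theta_1\mathbb E[z_T]+\sum_{t=2}^T\theta_t\rho_{\mu_t}(z_t),$$

*where the $\mu_t$ are probability measures on $(0,1)$, the $\theta_t\ge0$ sum to one, and $\theta_1>0$. If every $\mu_t$ with $\theta_t>0$ is spectral, then Theorem 2.3(i) applies. Otherwise Theorem 2.3(ii) applies.*

*Proof.* The measure $m_T$ has full support. Hence (C3) fails and (C2) implies (C1). Adding a linear function to $H_{\theta_T\mu_T}$ does not affect its convexity. ∎

## 3. The convex cases.

In this section $\mu$ is a probability measure on $(0,1]$ that is the sum of a spectral measure and a multiple of $\delta_1$. Then $\rho_\mu$ is monotone and convex. Let $\mu^p$ be the image of $\mu$ under $u\mapsto pu$. Every trimmed spectral probability measure has this form. We write $\rho_\mu^{\mathbb Q}$ for $\rho_\mu$ computed under a probability measure $\mathbb Q$.

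**Lemma 3.1.** *For bounded $Z$ and $0<p\le1$,*

$$\rho_{\mu^p}(Z)=\min\{\rho^{\mathbb Q}_\mu(Z):\ p\,\mathbb Q\le\mathbb P\}.$$

*Proof.* If $p\mathbb Q\le\mathbb P$, then $\mathbb Q(Z\le s)\le F_Z(s)/p$. So the $u$-quantile under $\mathbb Q$ is at least $q_Z(pu)$. Equality holds for all $u$ when $d\mathbb Q/d\mathbb P$ equals $1/p$ on $\{Z<q_Z(p)\}$, vanishes on $\{Z>q_Z(p)\}$, and is a suitable constant elsewhere. ∎

**Proposition 3.2.** *Consider a log-concave program and a convex function $\Phi:\mathbb R^T\to\mathbb R$. Let $v_p(x_1)$ be the infimum of $\rho_{\mu^p}(\Phi(z))$ over the policies starting with $x_1$. Then $v_p(x_1)$ is jointly convex in $(x_1,\log p)$.*

*Proof.* Take two policies $x^0,x^1$ with partial costs $z^0,z^1$, two levels $p_0,p_1$, and $\lambda\in(0,1)$. Put $p=p_0^{1-\lambda}p_1^\lambda$. For $i=0,1$, let $\mathbb Q^i$ attain the minimum in Lemma 3.1 for $\Phi(z^i)$ and $p_i$. Its Lebesgue density $g^i$ satisfies $p_ig^i\le f$.

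Let $S^i:(0,1)^n\to\mathbb R^n$ be the Knothe map of $\mathbb Q^i$, with the coordinates in chronological order. Thus $S^i_k(u_1,\dots,u_{k-1},\cdot)$ is the conditional quantile function of the $k$th coordinate, given that the earlier ones equal $S^i_1,\dots,S^i_{k-1}$. The map $S^i$ is Borel and sends Lebesgue measure to $\mathbb Q^i$, and $S_k^i$ is strictly increasing in $u_k$. Differentiating the identity between each conditional distribution function and its quantile function gives

$$
g^i(S^i(u))\prod_{k}\partial_kS^i_k(u)=1\quad\text{for almost every }u.
$$

Put $S=(1-\lambda)S^0+\lambda S^1$ and $J=\prod_k\partial_kS_k$. Log-concavity of $f$ and the inequality of arithmetic and geometric means give $f(S)J\ge p$ almost everywhere.

An increasing function $\sigma$ on $(0,1)$ satisfies $\int\psi(\sigma)\sigma'\le\int_{\mathbb R}\psi$ for every Borel $\psi\ge0$. Applying this in the variables $u_n,\dots,u_1$ in turn, we find for every Borel set $B$ that

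$$
p\int 1_B(S)\,du\le\int 1_B(S)f(S)J\,du\le\mathbb P(\xi\in B).
$$

Hence the law $\mathbb Q$ of $S$ satisfies $p\mathbb Q\le\mathbb P$.

We now construct a policy. Discard the null set of $u_{[t]}$ for which $S^0_{[t]}$ or $S^1_{[t]}$ lies outside the projection of $\Xi$. The map $u_{[t]}\mapsto S_{[t]}(u)$ is Borel and injective, so it has a Borel image and a Borel inverse. On this image define

$$
x_t(S_{[t]}(u))=(1-\lambda)x_t^0(S^0_{[t]}(u))+\lambda x^1_t(S^1_{[t]}(u)),
$$

and put $x_1=(1-\lambda)x_1^0+\lambda x_1^1$. These decisions are feasible because the constraints are jointly affine in the decisions and the noise. A history that leaves the image never returns to it. From then on we choose the feasible point of least norm, which exists by (A2).

The resulting policy has $z\circ S=(1-\lambda)z^0\circ S^0+\lambda z^1\circ S^1$. By Lemma 3.1, convexity of $\Phi$, and monotonicity and convexity of $\rho_\mu$ on the probability space $(0,1)^n$,

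$$
\rho_{\mu^p}(\Phi(z))\le\rho_\mu(\Phi(z\circ S))\le(1-\lambda)\rho_{\mu^{p_0}}(\Phi(z^0))+\lambda\rho_{\mu^{p_1}}(\Phi(z^1)).
$$

Taking infima over the two policies finishes the proof. ∎

When $\Phi(z)\in[0,1]$, comparing slopes in $\log p$ gives

$$
0\le v_p(x_1)-v_{p'}(x_1)\le\frac{\log(p/p')}{\log(1/p)}\qquad(0<p'<p<1). \tag{4}
$$

*Proof of convexity in Theorem 2.3(i).* Under (C1) the objective is convex in the policy. Under (C2), apply Proposition 3.2 with $\Phi(z)=z_t$. Under (C3), minimizing $z_2$ pointwise minimizes all its quantiles at once. Each minimal quantile is convex in $x_1$ by Proposition 3.2 with $\mu=\delta_1$, and $v$ is their average. ∎

*Remark 3.3.* Proposition 3.2 also covers path functionals such as those of [GR12, Example 2.18]. For instance, $\mathrm{VaR}_p(\max_tz_t)$, the capital that suffices at all dates jointly with probability $p$, gives a convex first-stage problem. In contrast, the average of $\mathrm{VaR}_p(z_2)$ and $\mathrm{VaR}_p(z_3)$ falls under Theorem 2.3(ii).

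## 4. The remaining cases.

### 4.1. Extracting an expectation.

We first show that one convex cost can carry two quantities. Its lower quantiles record the distribution of the first quantity, and its middle quantiles record only the mean of the second.

**Lemma 4.1.** *Let $m$ be a finite measure on $(0,1)$, and let $0<\alpha<\alpha'<1$ not be atoms of $m$. Put $\beta=m((\alpha,\alpha'))$, and let $R\ge1$ and $\delta>0$. There are a constant $K$ and a rational polyhedral function $Y(a,c,\eta)\ge a$ with the following property. If $(a,c)$ is any random vector in $[0,1]\times[0,R]$ and $\eta$ is an independent uniform variable on $[0,1]$, then*

$$
|F_Y(s)-\alpha F_a(s)|\le\delta\qquad(0\le s\le1), \tag{5}
$$

$$
\Big|\rho_m(Y)-K-\beta\,\mathbb E[c]+\int_0^1H_m(F_Y(s))\,ds\Big|\le\delta. \tag{6}
$$

*Proof.* Choose $0<\tau\le\delta/2$ such that the closed intervals of radius $2\tau$ around $\alpha$ and $\alpha'$ are disjoint, lie in $(0,1)$, and have total $m$-measure at most $\delta/R$. Choose rationals $r,r'$ within $\tau$ of $\alpha,\alpha'$ and an integer $M\ge2R/\tau$. Put

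$$
Y=\max\{a,\ M(\eta-r)+c,\ M(\eta-r)+M(\eta-r')\}.
$$

Let $s\in[0,1]$. If $Y\le s$, then $a\le s$ and $\eta\le r+\tau$. If $a\le s$ and $\eta\le r-\tau$, then $Y\le s$. This proves (5).

The function $Y_0(\eta)=Y(0,0,\eta)$ is continuous and nondecreasing, so it is its own quantile function. Since $Y_0\le Y\le Y_0+R$, the difference

$$\Delta(u)=(q_Y(u)-1)^+-(Y_0(u)-1)^+$$

lies in $[0,R]$. We compute it on three ranges.

- For $u<r-\tau$ we have $F_Y(1)\ge u$, so $\Delta(u)=0$.
- For $1\le s\le M(r'-r)$, the event $Y\le s$ is the event $\eta\le r+(s-c)/M$. Thus $F_Y(s)=r+(s-\mathbb E[c])/M$. For $r+\tau<u<r'-\tau$ it follows that $q_Y(u)=M(u-r)+\mathbb E[c]$, and so $\Delta(u)=\mathbb E[c]$.
- For $\eta\ge r'+\tau$ we have $Y=Y_0$. As $Y$ is nondecreasing in $\eta$, we get $\Delta(u)=0$ for $u>r'+\tau$.

Therefore $\Delta=\mathbb E[c]\,1_{(\alpha,\alpha')}$ outside the two small intervals, and $|\int\Delta\,dm-\beta\mathbb E[c]|\le\delta$. Now (2) gives (6) with $K=H_m(1)+\int(Y_0-1)^+dm$. ∎

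The next lemma brings every case outside (C1)–(C3) to a common form.

**Lemma 4.2.** *Suppose that none of* (C1)–(C3) *holds. Then $T\ge3$, and there exist*

- *a function $H$ among the $H_{m_t}$,*
- *numbers $\alpha,\kappa\in(0,1]$,*
- *a function $\omega\ge0$ on $(0,1)$ with $\int\omega\le1$ that is positive exactly on $(1-\kappa,1)$,*

*such that $H$ is not convex on $I=((1-\kappa)\alpha,\alpha)$ and the following holds.*

*For all $R\ge1$ and $\delta>0$ there are a constant $K$ and rational polyhedral functions $Y_t(a,c,\eta_2,\eta_3)$, $t=2,\dots,T$, with $Y_2$ not depending on $\eta_3$, that have this property. Let $(a,c)$ be a random vector in $[0,1]\times[0,R]$, let $\eta_2,\eta_3$ be uniform on $[0,1]$, and let $\eta_3$ be independent of $(a,c,\eta_2)$. Then $Y_t\ge0$ and*

$$
\sum_t\rho_{m_t}(Y_t)\ge K+\mathbb E[\omega(\eta_2)c]-\int_0^1H(\alpha F_a(s)+\delta)\,ds-\delta. \tag{7}
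$$

*If, on the event $\{\eta_2>1-\kappa\}$, $c$ equals a variable $c^\circ\in[0,R]$ independent of $\eta_2$, then also*

$$
\sum_t\rho_{m_t}(Y_t)\le K+\mathbb E[\omega(\eta_2)c]-\int_0^1H(\alpha F_a(s)-\delta)\,ds+\delta. \tag{8}
$$

*Proof.* Since (C3) fails, $T\ge3$. There are three cases. In each, the functions $Y_t$ that are not specified are zero, and Lemma 4.1 is used with a sufficiently small tolerance.

*Case 1: only one measure $m=m_{t_0}$ is nonzero.* Then $t_0\ge3$ and $m$ is not trimmed spectral. Let $p$ be the supremum of its support. The function $H=H_m$ is not convex on $(0,p)$. Hence it is not convex on $(0,\alpha)$ for some nonatom $\alpha<p$. As $\alpha<p$, there is a nonatom $\alpha'\in(\alpha,1)$ with $\beta=m((\alpha,\alpha'))>0$. Take $\kappa=1$, $\omega\equiv\beta$, and $Y_{t_0}=Y(a,c,\eta_3)$. Then (7) and (8) follow from (5) and (6).

*Case 2: some $m_{t_0}$ is not spectral, and $m_{t_1}\ne0$ for some $t_1\ge3$ different from $t_0$.* Take $H=H_{m_{t_0}}$, $\alpha=\kappa=1$, and $Y_{t_0}=a$. By (2),

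$$\rho_{m_{t_0}}(a)=H(1)-\int_0^1H(F_a(s))\,ds.$$

Choose nonatoms $\alpha_1<\alpha_1'$ of $m_{t_1}$ in $(0,1)$ with $\beta=m_{t_1}((\alpha_1,\alpha_1'))>0$. Let $Y$ be given by Lemma 4.1 for these data, and take $\omega\equiv\beta$ and $Y_{t_1}=Y(0,c,\eta_3)$. By (5) and continuity of $H_{m_{t_1}}$ at $\alpha_1$, the integral in (6) is as close as we wish to the constant $H_{m_{t_1}}(\alpha_1)$. This gives (7) and (8).

*Case 3: neither of the above.* At least two measures are nonzero, and some $m_{t_0}$ is not spectral. Since Case 2 fails, the only other nonzero measure is $m_2$, and so $t_0\ge3$. Moreover $m_2$ is spectral, for otherwise Case 2 would apply with the dates exchanged. Let $\omega$ be the left-continuous nondecreasing density of $m_2$. This determines $\kappa$.

Put $H=H_{m_{t_0}}$. Convexity is a local property, so there is $u_0\in(0,1)$ such that $H$ is convex on no interval around $u_0$. Choose nonatoms $\alpha<\alpha'<1$ of $m_{t_0}$ with $(1-\kappa)\alpha<u_0<\alpha$. Take $Y_{t_0}=Y(a,0,\eta_3)$, which by Lemma 4.1 supplies the integrals in (7) and (8). Take $Y_2=M\eta_2+c$ with a large integer $M$.

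Here $c$ may depend on $\eta_2$. Since $\omega$ is nondecreasing, the rearrangement inequality gives

$$
\rho_{m_2}(Y_2)\ge\mathbb E[\omega(\eta_2)Y_2]=M\int_0^1u\,\omega(u)\,du+\mathbb E[\omega(\eta_2)c],
$$

which proves (7).

Under the additional hypothesis, $F_{Y_2}(s)=(s-\mathbb E[c^\circ])/M$ for $M(1-\kappa)+R\le s\le M$. Thus $q_{Y_2}(u)=Mu+\mathbb E[c^\circ]$ on $(1-\kappa+R/M,\,1-R/M)$, while $q_{Y_2}(u)\le Mu+R$ everywhere. The $m_2$-measure of the complement of this interval tends to zero as $M\to\infty$. Since $\mathbb E[\omega(\eta_2)c]=\mathbb E[c^\circ]\int\omega$, this proves (8). ∎

### 4.2. Enforcing a discrete distribution.

A cost that depends only on noise independent of $\eta_2$ changes the expectation in (7) and (8) by a constant. We add a large cost of this kind to make the selection of a random scenario convex.

**Proposition 4.3.** *Suppose that none of* (C1)–(C3) *holds. There are constants $K^*$ and $\gamma>0$ with the following property. Given a nonempty rational polytope $X$ and rational affine functions $y_1,\dots,y_k:X\to[0,1]$, put*

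$$
\operatorname{fr}(x)=\frac1k\sum_{i=1}^k\min\{y_i(x),1-y_i(x)\}.
$$

*One can construct in polynomial time a uniform program with $X_1=X$, involving no noise other than $\xi_2$ and $\xi_3$, such that*

$$
\operatorname{fr}(x)=0\ \Longrightarrow\ v(x)\le K^*,\qquad
\operatorname{fr}(x)\ge\tfrac1{30}\ \Longrightarrow\ v(x)\ge K^*+\gamma .
$$

*Proof.* Let $H,\alpha,\kappa,\omega,I$ be as in Lemma 4.2. Apart from $N$, all constants chosen below are independent of $X$, $k$, and the $y_i$.

*Step 1: a strict peak.* There are $u_1<u_2<u_3$ in $I$ such that $H(u_2)$ lies strictly above the chord between $u_1$ and $u_3$. The function $H$ is upper semicontinuous. For $\sigma$ near the slope of the chord, $H(u)-\sigma u$ therefore attains its maximum on $[u_1,u_3]$, and only at interior points.

This maximum is a convex function of $\sigma$, and $-u$ is a subgradient for every maximizer $u$. Choose such a $\sigma$ at which it is differentiable. The maximizer $u^*$ is then unique. Take $r>0$ with $[u^*-2r,u^*+2r]\subset[u_1,u_3]$. By upper semicontinuity there is $\Gamma\in(0,1]$ such that

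$$
H(u)\le H(u^*)+\sigma(u-u^*)-\Gamma\,1_{\{|u-u^*|\ge r/60\}}\qquad(|u-u^*|\le2r). \tag{9}
$$

Fix $\delta\in(0,\kappa)$ with $4\delta\le r/60$ and $(7+4|\sigma|)\delta\le\Gamma/60$.

*Step 2: the target distribution.* Let $D_x$ be the empirical distribution function of the $2k$ numbers $y_i(x)$ and $1-y_i(x)$. Then $\int_0^1D_x=1/2$ and $\int_0^1|D_x-1/2|=\operatorname{fr}(x)$. Put

$$\Theta_x(s)=u^*+r(2D_x(s)-1).$$

If $\operatorname{fr}(x)=0$, then $\Theta_x=u^*$ on $[0,1)$. If $\operatorname{fr}(x)\ge1/30$, then $\int_0^1|\Theta_x-u^*|\ge r/15$. As $|\Theta_x-u^*|\le r$, we then have $|\Theta_x-u^*|\ge r/30$ on a subset of $[0,1]$ of measure at least $1/30$. By (9),

$$
\operatorname{fr}(x)\ge\tfrac1{30}\ \Longrightarrow\ \int_0^1H(\Theta_x(s)+4\delta)\,ds\le H(u^*)+4|\sigma|\delta-\frac\Gamma{30}. \tag{10}
$$

Since $[u^*-2r,u^*+2r]\subset I$, there are positive rationals $\pi_0,\pi_1$ with $\pi_0+\pi_1<1$ such that

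$$
\delta\le\alpha(1-\kappa+\kappa\pi_0+\kappa\pi_1D)-u^*-r(2D-1)\le2\delta\qquad(0\le D\le1).
$$

Form a list $a_1,\dots,a_N$ of affine functions of $x$. A proportion $\pi_0$ of them are identically $0$. A proportion $\pi_1$ are the functions $y_i$ and $1-y_i$, each repeated equally often. The others are identically $1$. We can take $N=O(k)$ and larger than any prescribed constant.

Let $(\zeta,\eta_2,\eta_3)$ be uniform on $[0,1]^N\times[0,1]^2$, and let $j^*$ be the index of the smallest coordinate of $\zeta$. Define

$$a^\circ=a_{j^*}(x)\,1_{\{\eta_2>1-\kappa\}}.$$

For $0\le s<1$ we have $F_{a^\circ}(s)=1-\kappa+\kappa\pi_0+\kappa\pi_1D_x(s)$, and so

$$
\Theta_x(s)+\delta\le\alpha F_{a^\circ}(s)\le\Theta_x(s)+2\delta. \tag{11}
$$

*Step 3: a convex penalty.* Since $\omega>0$ on $(1-\kappa,1)$, there is a positive integer $\Lambda$ such that

$$
\Lambda\delta\,\mathbb E[\omega(\eta_2)1_B]\ge2\quad\text{for every event }B\subset\{\eta_2>1-\kappa\}\text{ with }\mathbb P(B)\ge\delta. \tag{12}
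$$

Choose a positive integer $L$ with $\Lambda(e^{-L}+\Lambda/L)\le\delta$, and put $R=L^2+\Lambda$. For $a\in[0,1]$ define

$$
\bar c(x,a,\zeta)=\Big(\max_{j\le N}\big\{L(L-N\zeta_j)+\Lambda(a_j(x)-a)^+\big\}\Big)^+,\qquad h(\zeta)=L(L-N\zeta_{j^*})^+ .
$$

The function $\bar c$ is rational polyhedral in $(x,a,\zeta)$, with at most $2N+1$ pieces. It satisfies $h\le\bar c\le h+\Lambda\le R$.

Let $B_0$ be the event that $N\zeta_{j^*}>L$ or that the two smallest coordinates of $\zeta$ differ by less than $\Lambda/(LN)$. This difference has the same law as $\zeta_{j^*}$, so $\mathbb P(B_0)\le e^{-L}+\Lambda/L\le\delta/\Lambda$. Outside $B_0$ the inner maximum is nonnegative and is attained at $j^*$, whatever $x$ and $a$ are. Therefore

$$
\big|\bar c(x,a,\zeta)-h(\zeta)-\Lambda(a_{j^*}(x)-a)^+\big|\le\Lambda1_{B_0}.
$$

As $N\to\infty$, the variable $N\zeta_{j^*}$ converges in law, so $\mathbb E[h]$ tends to a constant $h_\infty$. We take $N$ so large that $|\mathbb E[h]-h_\infty|\le\delta$. Both $h$ and $B_0$ are independent of $\eta_2$, and $\int\omega\le1$. Hence every random $a\in[0,1]$ satisfies

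$$
\Big|\mathbb E[\omega(\eta_2)\bar c]-h_\infty\!\int\!\omega-\Pi(a)\Big|\le2\delta,\qquad\Pi(a):=\Lambda\,\mathbb E\big[\omega(\eta_2)(a_{j^*}(x)-a)^+\big]. \tag{13}
$$

*Step 4: the program.* Take $K$ and the $Y_t$ from Lemma 4.2 for these $R$ and $\delta$. Let $R'$ be a positive integer bounding all $Y_t$ on $[0,1]\times[0,R]\times[0,1]^2$.

The first stage chooses $x\in X$ at no cost. The second observes $\xi_2=(\zeta,\eta_2)$ and chooses $a\in[0,1]$ and $c\in[\bar c(x,a,\zeta),R]$. The third observes $\xi_3=\eta_3$. Every stage $t\ge2$ chooses $z_t$ subject to

$$
Y_t(a,c,\eta_2,\eta_3)\le R'z_t\le R'
$$

and pays $z_t-z_{t-1}$. Earlier decisions and observations are copied forward by linear equations. This is a uniform program of polynomial size. Put

$$K_1=K+h_\infty\int\omega-H(u^*).$$

*Step 5: the two estimates.* Suppose $\operatorname{fr}(x)=0$. Use the policy $a=a^\circ$, $c=\bar c$, $R'z_t=Y_t$. On $\{\eta_2>1-\kappa\}$ the variable $c$ is a function of $\zeta$ alone, so (8) applies. We have $\Pi(a)=0$, and (11) gives $\alpha F_a-\delta\ge u^*$ on $[0,1)$. With (13) we obtain

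$$R'v(x)\le K_1+3\delta.$$

Suppose now $\operatorname{fr}(x)\ge1/30$, and consider any policy starting with $x$. Its second-stage decisions are functions of $(\zeta,\eta_2)$. By monotonicity, (7), and (13), its objective multiplied by $R'$ is at least

$$
K_1-3\delta+\Pi(a)+H(u^*)-\int_0^1H(\alpha F_a(s)+\delta)\,ds. \tag{14}
$$

The event $B=\{a<a^\circ-\delta\}$ is contained in $\{\eta_2>1-\kappa\}$. If $\mathbb P(B)\ge\delta$, then $\Pi(a)\ge2$ by (12). Since $0\le H\le1$, expression (14) is then at least $K_1-3\delta+1$.

If $\mathbb P(B)<\delta$, then $F_a(s)\le F_{a^\circ}(s+\delta)+\delta$. By (11),

$$\alpha F_a(s)+\delta\le\Theta_x(s+\delta)+4\delta\qquad(0\le s<1-\delta).$$

By (10), the integral in (14) is at most $\delta+H(u^*)+4|\sigma|\delta-\Gamma/30$. So (14) is at least $K_1+\Gamma/30-(4+4|\sigma|)\delta$.

In both cases the choice of $\delta$ makes (14) at least $K_1+3\delta+\Gamma/60$. The proposition follows with $K^*=(K_1+3\delta)/R'$ and $\gamma=\Gamma/(60R')$. ∎

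*Proof of Theorem 2.3(ii).* Taking $X=[0,1]$, $k=1$, and $y_1(x)=x$ gives $v(1/2)>\max\{v(0),v(1)\}$. So $v$ is not quasiconvex.

For hardness we use the following result of Håstad [Hås01]. Given a CNF formula with exactly three literals per clause, it is NP-hard to distinguish the case in which it is satisfiable from the case in which no assignment satisfies more than $9/10$ of the clauses.

Give each literal the value $x_i$ or $1-x_i$. Let $X$ consist of the points of the unit cube at which the values in every clause sum to at least one. It contains the center of the cube. Let $y_1,\dots,y_k$ be the values of all occurrences of literals.

A satisfying assignment is a point of $X$ with $\operatorname{fr}(x)=0$, so in the first case $\inf v\le K^*$. In the second case, round any $x\in X$ to a nearest vertex of the cube. At least a tenth of the clauses are violated. In each of them, the three values at $x$ are at most $1/2$ and sum to at least one. Thus $\operatorname{fr}\ge1/30$ on all of $X$, and $\inf v\ge K^*+\gamma$.

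Put $\varepsilon=\gamma/3$. An $\varepsilon$-approximation of $\inf v$ distinguishes the two cases by comparison with a fixed rational number. An $\varepsilon$-optimal point $x$ also distinguishes them, since $\operatorname{fr}(x)<1/30$ holds exactly in the first case. ∎

## 5. Decomposition algorithms for the convex cases.

In this section the program is log-concave, the vectors $\xi_2,\dots,\xi_T$ are independent, and the partial costs lie in $[0,1]$.

### 5.1. Reduction to the trimmed mean.

The extended polyhedral representation of [GR12] holds under every probability measure. It can therefore be inserted into Lemma 3.1.

**Lemma 5.1.** *Assume* (C1) *or* (C2), *and let $\varepsilon>0$. There are a rational $p\in(0,1]$, an integer $J$, and a rational polyhedral function $\ell(w,z)$, all independent of the program, such that*

$$
\big|v(x_1)-\inf\mathrm{TM}_p(\ell(w,z))\big|\le\varepsilon\qquad(x_1\in X_1).
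$$

*The infimum is over $w\in[0,1]^J$ and the policies starting with $x_1$.*

*Proof.* Let $\mu$ have the density $\phi_0+\sum_j\Delta_j1_{(u_j,1)}$ with $\phi_0,\Delta_j\ge0$. For $Z\in[0,1]$, formula (27) of [GR12], written for costs, reads

$$
\rho^{\mathbb Q}_\mu(Z)=\min_{w\in[0,1]^J}\mathbb E_{\mathbb Q}\Big[\phi_0Z+\sum_j\Delta_j\big((1-u_j)w_j+(Z-w_j)^+\big)\Big]. \tag{15}
$$

Every spectral density is an $L_1$ limit of such densities with rational data, and the $L_1$ distance bounds the change in the objective. Under (C1), sum (15) over the dates and take $p=1$.

Under (C2), write the nonzero measure as $\mu^{p_0}$. We may assume $p_0<1$, since otherwise (C1) holds. Choose $p'<p<p_0$ with $p$ rational. Spread the atom of $\mu$ at $1$ uniformly over $(p'/p,1)$, obtaining a spectral measure $\tilde\mu$. Then

$$\rho_{\mu^{p'}}\le\rho_{\tilde\mu^p}\le\rho_{\mu^{p_0}}.$$

By (4), replacing $\mu^{p_0}$ with $\tilde\mu^p$ changes $v$ by at most $\varepsilon/2$ if $p'$ is close enough to $p_0$. Approximate $\tilde\mu$ by a step density and insert (15) into Lemma 3.1. After exchanging the two minima, the minimum over $\mathbb Q$ is $\mathrm{TM}_p$, again by Lemma 3.1. ∎

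Append $w$ to $x_1$, carry $w$ and the relevant partial costs in the state, and add a last-stage variable between $\ell(w,z)$ and the maximum of $\ell$ on the unit cube. After rescaling we obtain the *reduced problem*

$$
\inf\ \mathrm{TM}_p(d^\top x_T),\qquad\text{where }d^\top x_T\in[0,1]\text{ on feasible trajectories}. \tag{16}
$$

It still satisfies (A1) and (A2). In sections 5.2 and 5.3, $v$ is its first-stage function, and $\mathcal X_t$ is the compact convex set of reachable states $x_t$.

### 5.2. Dynamic programming equations.

Fix $0<\varepsilon\le p$. Put $U(s)=s$ for $s\ge\varepsilon$ and $U(s)=\varepsilon e^{s/\varepsilon-1}$ for $s<\varepsilon$. Then $(\log U)'(s)=1/\max(s,\varepsilon)$, so $U$ is log-concave. Also $s^+\le U(s)\le s^++\varepsilon$ and $U(s)\le e^{s-1}$. Define

$$
\begin{aligned}
V_T(x,b)&=-\log U(b-d^\top x),\\
V_{t-1}(x,b)&=-\log\mathbb E\exp\Big(-\min_{x'\in X_t(x,\xi_t)}V_t(x',b)\Big),\qquad t=T,\dots,2,\\
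\tilde v(x)&=\sup_{b\in\mathbb R}\big\{b-e^{-V_1(x,b)}/p\big\}.
\end{aligned}\tag{17}
$$

**Proposition 5.2.** *Each $V_t$ is convex on $\mathcal X_t\times\mathbb R$. The function $\tilde v$ is convex, the supremum defining it is attained in $[-1,2]$, and $v-\varepsilon/p\le\tilde v\le v$.*

*Proof.* If $V_t$ is convex, the minimum in (17) is jointly convex in $(x,b,\xi_t)$. Marginals of log-concave functions are log-concave [Pre73], so $V_{t-1}$ is convex. The feasible sets are compact and vary continuously, so the usual backward induction gives

$$
e^{-V_1(x_1,b)}=\sup\ \mathbb E\,U(b-d^\top x_T),
$$

with the supremum over the policies starting with $x_1$.

Thus $V_1(x,\cdot)$ decreases continuously and strictly from $+\infty$ to $-\infty$. Let $b_\theta(x)$ solve $V_1(x,b)=\theta$. The epigraph of $b_\theta$ is the convex set $\{V_1\le\theta\}$. Hence $\tilde v=\sup_\theta\{b_\theta-e^{-\theta}/p\}$ is convex.

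The expression $b-e^{-V_1(x,b)}/p$ is nonincreasing for $b\ge2$. It is below $-1$ for $b\le-1$, and at least $-1$ at $b=0$. So its supremum is attained in $[-1,2]$.

Fix $x_1$. To each policy associate the function $\varphi(b)=b-\mathbb E(b-d^\top x_T)^+/p$ on $[-1,2]$. It is concave and $(1/p)$-Lipschitz. Given two policies, we may follow one when $\xi_2$ lies in a Borel set and the other when it does not. The law of $\xi_2$ is atomless. By Lyapunov's convexity theorem, such a policy can match any convex combination of the two functions on a given finite grid. The uniform closure of the family of functions $\varphi$ is therefore convex.

By (3) and the minimax theorem [Fan53],

$$
v(x_1)=\inf_\varphi\max_b\varphi(b)=\max_b\inf_\varphi\varphi(b).
$$

Replacing $s^+$ by $U(s)$ lowers the last expression by at most $\varepsilon/p$ and turns it into $\tilde v(x_1)$. ∎

### 5.3. An SDDP algorithm.

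Write $s=(x,b)$. The cuts are affine minorants of the functions $V_t$. Unlike the usual cuts, they average the dual solutions with exponential weights.

**Lemma 5.3.** *Let $\underline V\le V_t$ be a maximum of finitely many affine functions, and put*

$$W(s,\xi_t)=\min\{\underline V(x',b):x'\in X_t(x,\xi_t)\}.$$

*For $\bar s\in\mathcal X_{t-1}\times\mathbb R$, let $\pi(\xi_t)$ be the subgradient of least norm of $W(\cdot,\xi_t)$ at $\bar s$. Then, on $\mathcal X_{t-1}\times\mathbb R$,*

$$
V_{t-1}(s)\ge-\log\mathbb E\big[e^{-W(\bar s,\xi_t)}\big]+\bar\pi^\top(s-\bar s),\qquad
\bar\pi=\frac{\mathbb E[\pi(\xi_t)e^{-W(\bar s,\xi_t)}]}{\mathbb E[e^{-W(\bar s,\xi_t)}]}. \tag{18}
$$

*Moreover, $\|\bar\pi\|$ is at most the Lipschitz constant of $\underline V$ times a constant depending only on $C_t$ and $D_t$.*

*Proof.* By Hoffman's error bound, $W(\cdot,\xi_t)$ is Lipschitz on its domain with a constant of the stated form. This constant bounds the subgradient of least norm, and hence $\bar\pi$.

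The function $\widetilde V(s)=-\log\mathbb E e^{-W(s,\xi_t)}$ is at most $V_{t-1}$, and it is convex by Prékopa's theorem. It lies above the smooth function

$$\psi(s)=-\log\mathbb E\exp\big(-W(\bar s,\xi_t)-\pi(\xi_t)^\top(s-\bar s)\big),$$

with equality at $\bar s$. For $0<\lambda\le1$, convexity of $\widetilde V$ gives

$$
\widetilde V(s)-\widetilde V(\bar s)\ge\frac{\widetilde V(\bar s+\lambda(s-\bar s))-\widetilde V(\bar s)}{\lambda}\ge\frac{\psi(\bar s+\lambda(s-\bar s))-\psi(\bar s)}{\lambda}.
$$

Let $\lambda\to0$ and use $\nabla\psi(\bar s)=\bar\pi$. ∎

The algorithm starts with the valid lower models $V_t^1(x,b)=1-b$. Iteration $i$ has three steps, with ties broken measurably.

1. *First stage.* Minimize $\sup_{b\in\mathbb R}\{b-e^{-V_1^i(x,b)}/p\}$ over $x\in X_1$. Denote the solution by $x_1^i$ and the value by $\underline v_i$.
2. *Forward pass.* Draw $b^i$ uniformly from $[-1,2]$ and draw a scenario $\xi^i$, independently of each other and of the past. For $t=2,\dots,T$, let $x_t^i$ minimize $V_t^i(\cdot,b^i)$ over $X_t(x^i_{t-1},\xi_t^i)$. Put $s_t^i=(x_t^i,b^i)$ for all $t$.
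3. *Backward pass.* Obtain $V_T^{i+1}$ by adding the tangent of $V_T$ at $s_T^i$. For $t=T,\dots,2$, obtain $V_{t-1}^{i+1}$ by adding the cut (18) with $\underline V=V_t^{i+1}$ and $\bar s=s^i_{t-1}$.

By induction, every cut has the form $\theta+\beta^\top x-\gamma b$ with $1/2\le\gamma\le1/\varepsilon$. For such a cut the supremum in step 1 equals

$$\big(\theta+\beta^\top x-1+\log(p/\gamma)\big)/\gamma.$$

Step 1 is therefore a linear program.

**Theorem 5.4.** *Assume* (A1), (A2), *independent stages, and exact evaluation of the expectations in* (18). *Then $\underline v_i$ increases almost surely to $\inf\tilde v$, and $\tilde v(x_1^i)\to\inf\tilde v$ in probability. The limit is a lower bound on the optimal value of* (16) *and lies within $\varepsilon/p$ of it.*

*Proof.* Put $G_t=e^{-V_t}$ and $G_t^i=e^{-V_t^i}$ on $\mathcal X_t\times[-1,2]$. By Lemma 5.3 and backward induction, the slopes of all cuts have a deterministic bound. The functions $G_t^i$ are thus uniformly bounded and equi-Lipschitz. They decrease in $i$ and stay above $G_t$, so they converge uniformly on every sample path. By bounded convergence, $r_i=\sum_t\|G_t^i-G_t^{i+1}\|_\infty$ satisfies $\mathbb E[r_i]\to0$.

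The new cut and the inequality $G_t^{i+1}\le G_t^i$ give

$$
G^{i+1}_{t-1}(s^i_{t-1})\le\mathbb E_{\xi_t}\Big[\max_{x'\in X_t(x^i_{t-1},\xi_t)}G_t^i(x',b^i)\Big].
$$

The right side is the conditional expectation of $G^i_t(s^i_t)$ given everything drawn before $\xi_t^i$. At the last stage, $G_T^{i+1}(s_T^i)=U(b^i-d^\top x^i_T)$. We take expectations and sum these residuals along the path, as is done for risk-neutral SDDP (see, e.g., Leclère [Lec26]). This gives

$$
\mathbb E[G_1^i(s_1^i)]\le\mathbb E[r_i]+\mathbb E[U(b^i-d^\top x_T^i)]\le\mathbb E[r_i]+\mathbb E[G_1(s_1^i)].
$$

The nonnegative functions $\Delta_i(b)=G_1^i(x_1^i,b)-G_1(x_1^i,b)$ therefore satisfy $\mathbb E\int_{-1}^2\Delta_i\to0$. They are equi-Lipschitz, so $\max_b\Delta_i\to0$ in probability. Finally,

$$
\underline v_i\le\inf\tilde v\le\tilde v(x_1^i)\le\underline v_i+\max_b\Delta_i/p .
$$

Since $\underline v_i$ is nondecreasing, its convergence is almost sure. The last assertion follows from Proposition 5.2. ∎

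### 5.4. Polynomial time for a fixed horizon.

For the complexity statement we replace exact expectations by samples. We need the following known fact; see Belloni et al. [BLNR15] for a much sharper version.

**Lemma 5.5.** *Let $X\subset\mathbb R^k$ be a nonempty rational polytope, let $F:X\to[0,1]$ be convex, and let $0<\delta<1$. A randomized algorithm finds $x\in X$ with $F(x)\le\inf F+\delta$ with probability at least $1-\delta$, using values of $F$ with absolute error $\delta'$. Its running time and $1/\delta'$ are polynomial in $1/\delta$ and the encoding length of $X$.*

*Proof.* By the ellipsoid method [GLS88], we may pass to the affine hull and assume that $X$ contains the unit ball and lies in a ball of polynomial radius. Restricting to $(1-\delta/4)X$ raises the infimum by at most $\delta/4$. The function $F$ is $(8/\delta)$-Lipschitz on $(1-\delta/8)X$.

Put $\nu=\delta^2/(64k)$. The average of $F$ over $x+[-\nu,\nu]^k$ is convex in $x\in(1-\delta/4)X$ and lies within $\delta/8$ of $F(x)$. Its partial derivatives are expectations of difference quotients with step $2\nu$. They can be estimated to any inverse-polynomial accuracy by sampling. Projected gradient descent with these estimates needs polynomially many steps, and each projection is a convex quadratic program. ∎

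*End of the proof of Theorem 2.3(i).* Assume (C1) or (C2). By Lemma 5.1 and Proposition 5.2, it suffices to minimize $\tilde v$ to constant accuracy, for fixed rational $p$ and a fixed rational parameter in $U$. On $\mathcal X_t\times[-1,2]$, the functions $V_t$ are bounded by a constant.

We claim that $V_t$ can be evaluated at a rational point of this set, with error and failure probability at most $\delta$, in time polynomial in $1/\delta$ and the input length. This is clear for $t=T$.

To evaluate $V_{t-1}$, draw polynomially many samples of $\xi_t$. For each sample, approximate the minimum in (17) by Lemma 5.5 and the induction hypothesis. Then average the exponentials and take the logarithm. The exponentials lie between two positive constants, so Hoeffding's inequality and a union bound control the error.

The samples may be taken from a fine dyadic grid. Indeed, the minimum in (17) is bounded and convex in $\xi_t$, hence $O(1/\tau)$-Lipschitz at distance at least $\tau$ from the boundary of the cube. Since $T$ is fixed, the claim follows by induction.

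Maximizing over a grid of values of $b$ now evaluates $\tilde v$ to inverse-polynomial accuracy. As $\tilde v$ is convex and bounded, Lemma 5.5 gives the required point and value.

Finally assume (C3). Let $Z(x_1)$ be the pointwise minimum of $z_2$, which can be sampled by linear programming. By (4) with $\mu=\delta_1$, the function $u\mapsto q_{Z(x_1)}(u)$ is Lipschitz on each compact subinterval of $(0,1)$, uniformly over programs and $x_1$. We may therefore replace $m_2$ by a rational measure on finitely many rational points, with arbitrarily small error. The new first-stage function is convex. By the same Lipschitz bound, empirical quantiles evaluate it to inverse-polynomial accuracy from polynomially many samples. Lemma 5.5 completes the proof. ∎

## 6. Conclusion.

We have classified the weighted averages of quantiles of partial costs, with levels in $(0,1)$, that give a convex first-stage problem in every log-concave program. Besides the spectral and two-stage cases there is exactly one more family, that of a trimmed spectral measure at a single date. It can be decomposed by stages using the extended polyhedral representation and exponentially weighted cuts. Every other choice of weights is NP-hard to approximate under uniform noise.

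The polynomial-time result is for fixed horizon and accuracy, and we have not analyzed SDDP with a sampled backward pass. The classification of law-invariant criteria that are not averages of quantiles remains open.
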